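\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Id{\mathbf I}
\def\one{\mathbf 1}
\def\HS{\mathrm{HS}}
\def\dd{\,\mathrm d}
\def\ii{\mathrm i}
\def\tr{\operatorname{tr}}
\def\cG{\mathcal G}
\def\cS{\mathcal S}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\Mel{\mathscr M}
\allowdisplaybreaks

\begin{document}
\title{Limits of spectral analysis for noisy time-warped signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the power spectrum of a stationary Gaussian signal can be recovered, up to gain and dilation, from one recording of length $T$. The signal is time-warped, amplitude-modulated, and observed in white noise of known level. The amplitude and the warping derivative are unknown, bounded above and below, and vary at speed at most $\epsilon$. For exponentially decaying spectra of Sobolev smoothness $\alpha\in[1,3]$, we prove that the minimax $L^2$ error is $T^{-\alpha/(2\alpha+1)}+\epsilon^{\alpha/3}$, up to powers of $\ln T$. The lower bound holds for every $\alpha\ge1$. Thus, for fixed $\epsilon>0$, however small, the worst-case error decays at best logarithmically in $T$. The obstruction is an explicit pair of spectra, with shallow ripples of opposite signs, which suitable random warpings make indistinguishable. The upper bound is attained by an explicit estimator that realigns local spectra and then removes the blur left by alignment errors.
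\end{abstract}

\begin{IEEEkeywords}
Nonstationary signals, time warping, spectral estimation, minimax lower bound, frequency resolution
\end{IEEEkeywords}

\section{Introduction}

Many sounds consist of a fixed timbre played at a varying speed and loudness. Engines, wind, and sources moving past a microphone are typical examples. A convenient model takes a stationary Gaussian signal, whose power spectrum represents the timbre, and applies a time warping and an amplitude modulation to it. Spectral analysis then means recovering the spectrum from a single recording, without knowing the deformations.

Clerc and Mallat~\cite{CM} estimated such deformations from fine-scale wavelet coefficients, and Anderes and Stein~\cite{AS} treated deformed random fields. Omer and Torr\'esani~\cite{OT} proposed an approximate likelihood method. Meynard and Torr\'esani~\cite{MT} developed it into the algorithm JEFAS, which alternates between estimating the two deformations and averaging the realigned local spectra. Later work introduced a synthesis formulation~\cite{MT2} and a trainable estimator of the warping~\cite{PM}. For the spectrum, the available guarantee is~\cite[Prop.~1]{MT}. It bounds the bias, relative to a smoothed spectrum, by a constant times the uniform errors on the deformations. We know of no published lower bound or convergence rate for the spectrum in this model.

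Without deformations, a spectrum of smoothness $\alpha$ can be estimated from a recording of length $T$ at the rate $T^{-\alpha/(2\alpha+1)}$~\cite{Ef}. With deformations, the number of nuisance parameters grows in proportion to $T$, as in the problem of Neyman and Scott~\cite{NS}. The closest statistical literature concerns independent copies of a template. Random shifts of known law lead to a deconvolution problem~\cite{BG}, and the relative phases of some Fourier modes are visible only in moments of high order~\cite{BNR}. For randomly dilated copies, Hirn and Little~\cite{HL,HL2} correct the bias of averaged spectra using the dilation law or its moments. Here there are no independent copies, and the dilation is an arbitrary slowly varying function of time.

In this paper we determine how far the spectral estimate of~\cite{MT} can be improved in the noisy model of that paper, with a known noise level. Let $\epsilon$ bound the speed of variation of the amplitude and of the warping derivative. We obtain three results.
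\begin{enumerate}
\item \emph{A resolution limit.} Superimpose on a particular smooth spectrum a ripple of density $K$ in log-frequency and of depth at most $1/K$. If $K\ge C\epsilon^{-1/3}(\ln T)^8$, no procedure can reliably find the sign of the ripple (Theorem~\ref{th:ripple}).
\item \emph{The optimal error.} For exponentially decaying spectra of smoothness $\alpha\in[1,3]$, the minimax $L^2$ error is $T^{-\alpha/(2\alpha+1)}+\epsilon^{\alpha/3}$, up to powers of $\ln T$. The lower bound holds for all $\alpha\ge1$ (Theorem~\ref{th:rate}).
\item \emph{The limit of realignment.} For any deformation estimates bounded above and below, the average of the realigned local spectra is off by order at least $\epsilon^{2/3}$ in the worst case, once $T\ge\epsilon^{-2/3}$ (Proposition~\ref{pr:plugin}). For $2<\alpha\le3$, our estimator passes this barrier by removing the remaining blur.
\end{enumerate}

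The main difficulty lies in the first result. It concerns recordings that may be exponentially long in a power of $1/\epsilon$, and neither the signal nor the warping splits into independent pieces. We choose priors on the warping for which the likelihood becomes the partition function of a weakly coupled chain. We then show that the sign of the ripple cancels, to very high accuracy, in every term of its cluster expansion. The expansion is a standard tool of statistical mechanics~\cite[Ch.~5]{FV}. Measuring resolution by reversing a spectral ripple is an idea from psychoacoustics~\cite{Su}.

Section~\ref{se:not} sets the notation. Section~\ref{se:main} states the results and describes the estimator, and Section~\ref{se:concl} lists what remains open. The proofs are in the appendices.

\section{Notations and background}\label{se:not}

\subsection{Stationary signals and deformations}
We write $\check f(\tau)=\int f(\xi)e^{2\ii\pi\xi\tau}\dd\xi$. The signal $X$ is real, centered, stationary and Gaussian, with power spectrum $S$ and covariance function $\check S$. As in~\cite{MT}, the deformation operators are
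\[
\mathscr A_ax(t)=a(t)x(t),\qquad \mathscr D_\gamma x(t)=\sqrt{\gamma'(t)}\,x(\gamma(t)).
\]
The operator $\mathscr D_\gamma$ is unitary on $L^2(\RR)$. For $0<\epsilon\le1$, let $\cG_\epsilon$ be the set of pairs $(a,\gamma)\in C^1\times C^2$ such that
\[
\tfrac12\le a,\gamma'\le2,\qquad \|a'\|_\infty\le\epsilon,\qquad \|\gamma''\|_\infty\le\epsilon .
\]
These two norms are the ones that control the approximation error in~\cite[Th.~1]{MT}. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $T$ or $\epsilon$.

\subsection{Spectra and their normalization}
For an even function $F$, set
\[
m_p(F)=\int\xi^{2p}F(\xi)\dd\xi,\qquad V_xF(\xi)=e^{-x}F(e^{-x}\xi),
\]
so that $m_p(V_xF)=e^{2px}m_p(F)$. A constant gain and an affine warping preserve stationarity. The target of estimation is therefore the \emph{normalized spectrum} $S^\circ$, the unique function $gV_xS$, with $g>0$ and $x\in\RR$, for which $m_0=m_1=1$. We write $\kappa=m_2(S^\circ)\ge1$.

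For $\alpha\ge1$, let $\cS_\alpha(R)$ be the set of even functions $S\ge0$ with
\[
\|\cosh(\xi/2)S(\xi)\|_{H^\alpha}\le R,\qquad m_0(S)\ge1/R,
\]
where $H^\alpha$ is the $L^2$ Sobolev space. By Sobolev embedding, $S(\xi)\le Ce^{-|\xi|/2}$ on this class. Hence $m_0,m_1,m_2$ are bounded above and away from zero. Also $\|S\|_{H^\alpha}+\|\xi S\|_{H^\alpha}\le C$, that is,
\begin{equation}\label{eq:decay}
\int(1+|\tau|)^{2\alpha}\big(|\check S(\tau)|^2+|\check S'(\tau)|^2\big)\dd\tau\le C .
\end{equation}

The Mellin transform $\Mel F(z)=\int_0^\infty F(\xi)\xi^z\dd\xi$ is, up to a constant, an isometry from the even functions of $L^2(\RR)$ onto $L^2$ of the line $\Re z=-1/2$. It satisfies $\Mel V_xF(z)=e^{zx}\Mel F(z)$. On $\cS_\alpha(R)$,
\begin{equation}\label{eq:mellin}
\int_{\Re z=-1/2}|z|^{2\alpha}|\Mel S^\circ(z)|^2\,|\mathrm dz|\le C .
\end{equation}
For integer $\alpha$ this follows from $\Mel[(\xi F)']=-z\Mel F$. The general case follows by interpolation of the linear map $h\mapsto\Mel[h/\cosh(\cdot/2)]$.

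\subsection{Quadratic forms of Gaussian signals}
Let $\PP_\Sigma$ be the centered Gaussian law, indexed by $L^2$, with covariance operator $\Sigma$. We use covariances with $\Sigma\ge\Id/2$ and $\Sigma-\Id$ Hilbert--Schmidt. Their laws are all equivalent to the white noise law $\PP_\Id$. We identify operators with their kernels. For a symmetric Hilbert--Schmidt kernel $B$ and an orthonormal basis $(e_i)$, put
\[
Q(B)=\sum_{i,j}\langle Be_i,e_j\rangle\big(Y(e_i)Y(e_j)-\one_{i=j}\big),
\]
extended linearly to complex kernels. The following facts are standard~\cite{Bo,Ja}.
\begin{itemize}
\item[(G1)] Let $h=\|\Sigma_1-\Sigma_2\|_\HS$. The total variation distance between $\PP_{\Sigma_1}$ and $\PP_{\Sigma_2}$ is at most $h$. If $h\le1/4$, then $\int(\mathrm d\PP_{\Sigma_1}/\mathrm d\PP_{\Sigma_2})^2\dd\PP_{\Sigma_2}\le2$.
\item[(G2)] Under $\PP_\Sigma$, $Q(B)$ has mean $\tr(B(\Sigma-\Id))$ and variance at most $2\|\Sigma\|^2\|B\|_\HS^2$. If $B$ is real and $\|B\|<1$, the density of $\PP_{(\Id-B)^{-1}}$ with respect to $\PP_\Id$ is proportional to $e^{Q(B)/2}$.
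\item[(G3)] If $F$ is an $L^2$ limit of polynomials of degree at most $d$ in Gaussian variables, then $\|F\|_{L^p}\le p^{d/2}\|F\|_{L^2}$ for $p\ge2$.
\end{itemize}
When $B$ is a H\"older continuous function of finitely many parameters, (G3) and Kolmogorov's criterion give a continuous version of $Q(B)$. We always use that version.

\section{Spectrum estimation under unknown deformations}\label{se:main}

\subsection{Model and resolution limit}
We observe one realization of
\begin{equation}\label{eq:model}
Y=\mathscr A_a\mathscr D_\gamma X+W\quad\text{on }[0,T],\qquad (a,\gamma)\in\cG_\epsilon,
\end{equation}
where $W$ is an independent Gaussian white noise, whose known level is normalized to one. The law $\PP_{S,a,\gamma}$ of $Y$ has covariance $\Id+\Gamma$, with
\[
\Gamma(t,s)=a(t)a(s)\sqrt{\gamma'(t)\gamma'(s)}\;\check S(\gamma(t)-\gamma(s)).
\]
Our example uses an envelope with the shape of the sharp wavelet of~\cite{MT}:
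\begin{equation}\label{eq:ripple}
S_*(\xi)=Ae^{-|\xi|-1/|\xi|},\qquad S_\pm(\xi)=S_*(\xi)\big(1\pm\eta\cos(K\ln|\xi|)\big).
\end{equation}
The constant $A$ sets the signal-to-noise ratio.

\begin{theorem}\label{th:ripple}
For every $A>0$ there are constants $C_1,T_0$ with the following property. Let $T\ge T_0$, $0<\epsilon\le1$, and
\[
K\ge C_1\epsilon^{-1/3}(\ln T)^8,\qquad 0\le\eta\le1/K .
\]
Then there are probability laws $\Pi_+,\Pi_-$ on $C^\infty$ warpings $\gamma$ with $(1,\gamma)\in\cG_\epsilon$ such that
\[
\Big\|\int\PP_{S_+,1,\gamma}\dd\Pi_+(\gamma)-\int\PP_{S_-,1,\gamma}\dd\Pi_-(\gamma)\Big\|_{\mathrm{TV}}\le\frac1T .
\]
In particular, every test between $S_+$ and $S_-$ errs with probability at least $(1-1/T)/2$ for one of the two spectra and some admissible warping.
\end{theorem}

The proof is given in Appendix~\ref{ap:ripple}.

\begin{remark}
The exponent has a simple origin. Over a duration $L$, the function $\ln\gamma'$ may move by $\epsilon L$, whereas the envelope locates it only to within $L^{-1/2}$. These balance at $\epsilon^{1/3}$. A change of $\pi/K$ in $\ln\gamma'$ reverses the ripple, and goes unnoticed when $K\gg\epsilon^{-1/3}$. This explains why one segment is uninformative. The content of the theorem is that pooling a very large number of segments does not help.
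\end{remark}

\subsection{Estimation procedure}\label{ss:est}
Let $1\le\alpha\le3$ and $S\in\cS_\alpha(R)$. The local spectrum at time $t$ is
\begin{equation}\label{eq:local}
S_t(\xi)=a(t)^2S(\xi/\gamma'(t))=w(t)\,V_{\ln\lambda(t)}S^\circ(\xi),
\end{equation}
where $w=a^2\gamma'm_0(S)$ and $\lambda=\gamma'\sqrt{m_1(S)/m_0(S)}$. Fix $C_0=C_0(\alpha,R)$ such that $w$, $\lambda$ and $\kappa$ always lie in $[1/C_0,C_0]$. Put
\[
M=\min\big(T^{1/(2\alpha+1)},\epsilon^{-1/3}\big).
\]
If $M$ is below a sufficiently large constant, we take $\tilde S=0$. Otherwise, set
\[
\Delta=M^{3/2}\ln M,\quad N=\lfloor M^{2\alpha+1}/(3\Delta)\rfloor,\quad n=\lceil\sqrt M\,\rceil,\quad \Omega=(\ln M)^2 .
\]
For $1\le j\le N$ and real even $f\in L^2$, let $I_j=[(3j-1)\Delta,3j\Delta]$ and
\[
Z_j(f)=Q(B_{j,f}),\qquad B_{j,f}(t,s)=\Delta^{-1}\check f(t-s)\,\one\{\max(t,s)\in I_j,\ |t-s|\le\Delta\}.
\]
This statistic estimates $\langle f,S_t\rangle$ for $t\in I_j$. Write $Z_{j,p}=Z_j(\xi^{2p}\one_{|\xi|\le\Omega})$ for the local spectral moments. The estimator has four steps.

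\medskip
\textit{(a) Warping estimation.} For $j>n$, let $\tilde\lambda_j$ be the point of $[1/C_0,C_0]$ whose square is nearest to
\[
\sum_{i=j-n}^{j-1}Z_{i,1}\Big/\sum_{i=j-n}^{j-1}Z_{i,0}.
\]
This is a variant of the center-of-mass baseline of~\cite{MT}.

\medskip
\textit{(b) Realignment.} Define $g_\nu$ by $\check g_\nu(\tau)=\cos(2\pi\nu\tau)\one_{|\tau|\le M}$, and set
\[
\tilde U(\nu)=\frac{\one_{|\nu|\le\Omega}}{N-n}\sum_{j>n}Z_j\big(g_\nu(\cdot/\tilde\lambda_j)\big).
\]
This estimates a blurred spectrum $\int V_xS^\circ\dd\mu(x)$, where $\mu$ is a weighted distribution of the alignment errors. The amplitude only affects the weights, so it need not be estimated.

\medskip
\textit{(c) A deformation invariant.} Let $\tilde\kappa$ be the point of $[1,C_0]$ nearest to
\begin{equation}\label{eq:kappa}
\frac{\sum_{j\le N/2}\big(Z_{2j-1,0}Z_{2j,2}+Z_{2j-1,2}Z_{2j,0}\big)}{2\sum_{j\le N/2}Z_{2j-1,1}Z_{2j,1}} .
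\end{equation}
No alignment is needed here, because $m_0(S_t)m_2(S_t)=\kappa\,m_1(S_t)^2$ at every time.

\medskip
\textit{(d) Deblurring.} The blur multiplies $\Mel S^\circ$ by $\varphi(z)=\int e^{zx}\dd\mu(x)$. We estimate $\varphi(0),\varphi(2),\varphi(4)$ by
\[
y_0=m_0(\tilde U),\qquad y_1=m_1(\tilde U),\qquad y_2=m_2(\tilde U)/\tilde\kappa .
\]
Let $q=1$ if $\alpha\le2$ and $q=2$ otherwise. Let $P$ be the polynomial of degree at most $q$ with $P(2p)=y_p$ for $0\le p\le q$. Put $\iota(y)=1/y$ if $|y|\ge1/(4C_0)$, and $\iota(y)=0$ otherwise. The estimate is
\begin{equation}\label{eq:est}
\tilde S=\Mel^{-1}\big[\iota(P)\,\Mel\tilde U\big].
\end{equation}
Correcting a dilation blur through its moments follows the idea of~\cite{HL}. Step (c) makes the required moment available from a single recording.

\subsection{Performances of the estimators}
\textit{(a) Minimax error.} Define
\[
\cR_\alpha(\epsilon,T)=\inf_{\tilde S}\ \sup_{S\in\cS_\alpha(R),\ (a,\gamma)\in\cG_\epsilon}\EE\|\tilde S-S^\circ\|_2,
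\]
where the infimum is over all estimators based on~\eqref{eq:model}.

\begin{theorem}\label{th:rate}
Let $\alpha\ge1$, and let $R\ge R_0(\alpha)$ be sufficiently large. There are $c,C,T_0$, depending only on $\alpha$ and $R$, such that for $T\ge T_0$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:lower}
\cR_\alpha(\epsilon,T)\ge c\Big(T^{-\frac\alpha{2\alpha+1}}+\frac{\epsilon^{\alpha/3}}{(\ln T)^{8\alpha}}\Big).
\end{equation}
If moreover $\alpha\le3$, the estimator of Section~\ref{ss:est} gives
\begin{equation}\label{eq:upper}
\cR_\alpha(\epsilon,T)\le C\Big(T^{-\frac\alpha{2\alpha+1}}+\epsilon^{\alpha/3}\Big)\ln^C(2+M).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{ap:rate}.

\begin{remark}
For $1\le\alpha\le3$ there is a critical duration $\epsilon^{-(2\alpha+1)/3}$. Below it, the unknown deformations cost at most logarithmic factors. This covers the locally stationary scaling $T=1/\epsilon$. Above it, a longer recording gains at most a power of $\ln T$. For fixed $\epsilon$ and any $\alpha\ge1$, \eqref{eq:lower} excludes every polynomial rate in $T$.
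\end{remark}

\begin{remark}
The exponent $1/3$ in Theorem~\ref{th:ripple} is optimal. Take $A=1$, $\eta=1/K$ with $K$ large, and $T\ge\max(T_0,1/\epsilon)$. Appendix~\ref{ap:rate} shows that $S_\pm\in\cS_1(R_0)$ and $\|S_+^\circ-S_-^\circ\|_2\ge c/K$. By~\eqref{eq:upper} and Markov's inequality, choosing whichever of $S_\pm^\circ$ is nearer to $\tilde S$ errs with probability at most $CK\epsilon^{1/3}\ln^C(2+1/\epsilon)$.
\end{remark}

\medskip
\textit{(b) Bias of realignment.} Given estimates $\tilde a$ of $a$ and $\tilde\lambda$ of $\gamma'$, consider
\begin{equation}\label{eq:plugin}
U_{\mathrm{al}}(\xi)=\frac1T\int_0^T\tilde a(t)^{-2}S_t\big(\tilde\lambda(t)\xi\big)\dd t .
\end{equation}
Up to time sampling and smoothing by the wavelet, this is the signal part of the mean of the spectral step of JEFAS, when the deformation estimates are held fixed and the tangent approximation of~\cite{MT} is taken as exact.

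\begin{proposition}\label{pr:plugin}
Let $S=S_*$ with $A=1$, let $a=1$, and let $T\ge\epsilon^{-2/3}$. Let $\tilde a,\tilde\lambda$ be any estimates based on~\eqref{eq:model}, with values in a fixed interval $[1/C_2,C_2]$. Then, with $c$ depending only on $C_2$,
\[
\sup_{(1,\gamma)\in\cG_\epsilon}\EE\|U_{\mathrm{al}}^\circ-S^\circ\|_2\ge c\,\epsilon^{2/3},\qquad
\sup_{(1,\gamma)\in\cG_\epsilon}\EE\inf_{b\in\RR}\|\ln(\gamma'/\tilde\lambda)-b\|_\infty\ge c\,\epsilon^{1/3}.
\]
\end{proposition}

The proof is given in Appendix~\ref{ap:plugin}. Three levels of worst-case accuracy can now be compared. A bound linear in the deformation errors, such as~\cite[Prop.~1]{MT}, cannot certify better than $\epsilon^{1/3}$. The realigned average~\eqref{eq:plugin} cannot do better than $\epsilon^{2/3}$, even for a $C^\infty$ spectrum. The optimum for $1\le\alpha\le3$ and long recordings is $\epsilon^{\alpha/3}$, up to logarithms.

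\subsection{Extension: smoother warpings}
The obstruction does not come from allowing rough deformations. In the nontrivial case of Appendix~\ref{ap:ripple}, the warpings~\eqref{eq:warp} satisfy
\[
\|(\ln\gamma')^{(k)}\|_\infty\le C_k(\ln T)^{6k+2}K^{-2k-1},\qquad k\ge1 .
\]
Fix an integer $\beta\ge1$, and suppose that $K\ge C_\beta\,\epsilon^{-\beta/(2\beta+1)}(\ln T)^8$. Then Theorem~\ref{th:ripple} holds with warpings such that $\|(\ln\gamma')^{(k)}\|_\infty\le\epsilon^k$ for $1\le k\le\beta$. Over this smaller class, the same proof gives~\eqref{eq:lower} with $\epsilon^{\alpha\beta/(2\beta+1)}$ in place of $\epsilon^{\alpha/3}$. Bounding finitely many further derivatives therefore does not restore a polynomial rate in $T$.

\section{Conclusions}\label{se:concl}
In white noise, slow unknown deformations impose an accuracy floor on spectral analysis that longer recordings lower at most logarithmically. For the classes $\cS_\alpha(R)$ with $1\le\alpha\le3$, the floor is $\epsilon^{\alpha/3}$ up to logarithms, and a noniterative estimator reaches it.

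Several questions remain. The powers of $\ln T$ are not matched, and for fixed $\epsilon$ only the lower bound describes the dependence on $T$. We have no matching upper bound for $\alpha>3$. The estimator uses $\epsilon$, $\alpha$ and $R$, and has not been tested on recordings. Finally, Theorem~\ref{th:ripple} concerns shallow ripples on a smooth envelope in the presence of noise. It does not exclude finer resolution for signals with strong narrow peaks, which help to track the warping.

\appendices

\section{Proof of Theorem~\ref{th:ripple}}\label{ap:ripple}
The notation of this appendix is independent of that of Section~\ref{ss:est}. Constants $C$ depend only on $A$.

\subsection{Parameters and warpings}
If $K>T^2$, take $\gamma(t)=t$ under both hypotheses. The covariances differ by at most $\sqrt T\|S_+-S_-\|_2\le CT^{-3/2}$ in Hilbert--Schmidt norm, and (G1) concludes. Assume now that $K\le T^2$, and set
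\[
\ell=\ln T,\quad n=\lceil5\ell\rceil,\quad \delta=8n^2/K,\quad L=c_1(\delta\ell)^{-2},\quad N=3\lceil T\rceil .
\]
The constant $c_1\in(0,1]$ is fixed in Lemma~\ref{le:weak}. We then take $C_1$ large, and finally $T_0$ large. This ensures
\begin{equation}\label{eq:par}
\eta\le1/K\le\delta\le C\ell^{-6},\qquad 10^4K\ell^2\le L\le T^4,\qquad 16\delta\le\epsilon L .
\end{equation}

Let $t_j=(j-\lceil T\rceil)L$, $I_j=[t_{j-1},t_j)$ and $J=[t_0,t_N)$. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$, with $\chi'\le4$. For $u=(u_0,\dots,u_N)$, define $\gamma_u$ by $\gamma_u(0)=0$ and
\begin{equation}\label{eq:warp}
\ln\gamma_u'(t)=u_0+\sum_{j=1}^N(u_j-u_{j-1})\,\chi\Big(\frac{t-t_{j-1}}L\Big).
\end{equation}
On $I_j$ this is a convex combination of $u_{j-1}$ and $u_j$, and it equals $u_j$ on the second half of $I_j$. By~\eqref{eq:par}, $(1,\gamma_u)\in\cG_\epsilon$ whenever $\|u\|_\infty\le\delta$.

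\subsection{Inverse covariances}
We let the envelope and the ripple move separately. Put
\[
F(x,\psi)=\frac{\sigma(x,\psi)}{1+\sigma(x,\psi)},\qquad \sigma(x,\psi)=Ae^{-x-1/x}(1+\eta\cos\psi).
\]
Let $k_{z,\phi}$ be the inverse Fourier transform of $F(e^{-z}|\xi|,K\ln|\xi|+\phi)$, and set
\[
b_{u,z,\phi}(t,s)=\sqrt{\gamma_u'(t)\gamma_u'(s)}\;k_{z,\phi}\big(\gamma_u(t)-\gamma_u(s)\big).
\]
The parameters range over the set $\Theta$ defined by $\|u\|_\infty,|\Re z|,|\Im z|\le2\delta$ and $\phi\in\RR/2\pi\mathbb Z$. Let $k_*$ and $b_*$ be the corresponding objects for $\eta=0$, $u=0$, $z=0$.

Since $\mathscr D_\gamma$ is unitary, the process $\mathscr D_{\gamma_u}X+W$ on the whole line has covariance $(\Id-b_{u,0,\phi})^{-1}$. Here $\phi=0$ corresponds to $S_+$ and $\phi=\pi$ to $S_-$. Moreover $\|b_{u,0,\phi}\|\le2A/(1+2A)$. Adding a real number $x$ to all coordinates of $u$ multiplies $\gamma_u$ by $e^x$, so
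\begin{equation}\label{eq:shift}
b_{u+x,0,\phi}=b_{u,x,\phi-Kx}.
\end{equation}

By the rows of a kernel $E$ we mean the functions $E(t,\cdot)$, measured in $L^2$.

\begin{lemma}\label{le:rows}
On $\Theta$, the rows of
\[
b_{u,z,\phi}-b_*,\qquad \delta\,\partial_{u_j}b_{u,z,\phi},\qquad \delta\,\partial_zb_{u,z,\phi},\qquad \partial_\phi b_{u,z,\phi}
\]
have norm at most $C\delta$. The rows of $b_{u,0,\phi}\one_{|t-s|>L/2}$ and $b_*\one_{|t-s|>L/2}$ have norm at most $T^{-20}$.
\end{lemma}

\begin{IEEEproof}
If $|\arg x|\le1/2$ and $|\Im\psi|\le1$, then $\sigma(x,\psi)$ lies within $C(|\arg x|+\eta)$ of $[0,\infty)$. Hence, in a fixed sector around the positive axis and for large $T$, we have $|1+\sigma|\ge1/2$. There $F$ is holomorphic, and
\begin{equation}\label{eq:F}
|F|+|x\partial_xF|\le Ce^{-(|x|+1/|x|)/2},\qquad
|\partial_\psi F|+\big|F-F|_{\eta=0}\big|\le C\eta\,e^{-(|x|+1/|x|)/2}.
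\end{equation}
Write $k=k_{z,\phi}$. Plancherel's formula and $\eta K\le1$ give
\[
\|k\|_2+\|\tau k'(\tau)\|_2+\|\partial_zk\|_2\le C,\qquad \|\partial_\phi k\|_2+\|k_{0,\phi}-k_*\|_2\le C\eta .
\]
Differentiate with respect to $u$ in a direction $v$. Then
\[
|\partial_v\ln\gamma_u'|\le\|v\|_\infty,\qquad
|\partial_v(\gamma_u(t)-\gamma_u(s))|\le\|v\|_\infty|\gamma_u(t)-\gamma_u(s)| .
\]
The change of variable $\tau=\gamma_u(t)-\gamma_u(s)$ bounds the rows of $\partial_vb$, $\partial_zb$ and $\partial_\phi b$ by $C\|v\|_\infty$, $C$ and $C\eta$, respectively. Integrating from $(0,0,\phi)$ to $(u,z,\phi)$ gives the bound on $b_{u,z,\phi}-b_*$.

For $\tau>0$, rotate the contour in
\[
k_{0,\phi}(\tau)=2\Re\int_0^\infty F(\xi,K\ln\xi+\phi)e^{2\ii\pi\xi\tau}\dd\xi
\]
to $\xi=re^{\ii/K}$. By~\eqref{eq:F},
\[
|k_{0,\phi}(\tau)|\le C\int_0^\infty e^{-r/2-1/(2r)-r\tau/K}\dd r\le Ce^{-\sqrt{\tau/K}} .
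\]
The squared norm of a row restricted to $|t-s|>L/2$ is thus at most $CKe^{-\sqrt{L/(4K)}}\le CT^{-48}$. The same argument applies when $\eta=0$.
\end{IEEEproof}

Let $B_{u,z,\phi}$ and $B_*$ be obtained by multiplying $b_{u,z,\phi}$ and $b_*$ by $\one\{t,s\in J,\ |t-s|\le L/2\}$. Since $|J|\le CT^5$, Lemma~\ref{le:rows} gives
\[
\|B_{u,0,\phi}\|,\ \|B_*\|\le\rho:=\frac{1+4A}{2+4A}<1 .
\]
Set $\Sigma_{u,\phi}=(\Id-B_{u,0,\phi})^{-1}$ and $\Sigma_*=(\Id-B_*)^{-1}$. Let $P_I$ denote multiplication by $\one_I$.

\begin{lemma}\label{le:local}
For $(u,0,\phi)\in\Theta$ and $1\le j\le N$,
\begin{align}
\big\|P_{[0,T]}\big((\Id-b_{u,0,\phi})^{-1}-\Sigma_{u,\phi}\big)\big\|_\HS&\le T^{-2},\label{eq:trunc}\\
\|P_{I_j}(\Sigma_{u,\phi}-\Sigma_*)\|_\HS&\le C\delta\sqrt L.\label{eq:loc}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $B$ be $B_{u,0,\phi}$ or $B_*$, and let $I^{(m)}$ be the $mL/2$-neighborhood of an interval $I$. Then $P_IB^m=P_IB^mP_{I^{(m)}}$. The Neumann series gives, for a bounded operator with kernel $E$,
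\[
\|P_I(\Id-B)^{-1}E\|_\HS\le\sum_{m\ge0}\rho^m(|I|+mL)^{1/2}\sup_{t\in I^{(m)}}\|E(t,\cdot)\|_2 .
\]
We combine this with the identity $(\Id-B-E)^{-1}-(\Id-B)^{-1}=(\Id-B)^{-1}E(\Id-B-E)^{-1}$.

For~\eqref{eq:trunc}, take $I=[0,T]$, $B=B_{u,0,\phi}$ and $E=b_{u,0,\phi}-B$. If $m\le T$, then $I^{(m)}$ is at distance at least $L/2$ from the complement of $J$, so the supremum is at most $T^{-20}$. For larger $m$ it is at most $C$. For~\eqref{eq:loc}, take $I=I_j$, $B=B_*$ and $E=B_{u,0,\phi}-B_*$, whose rows have norm at most $C\delta$.
\end{IEEEproof}

\subsection{The priors}
Let $\EE_*$ denote expectation under $\PP_{\Sigma_*}$. Define
\[
E_j(u,z,\phi)=(B_{u,z,\phi}-B_*)\one\{\max(t,s)\in I_j\},\qquad
H_j=\tfrac12\big(Q(E_j)-\EE_*Q(E_j)\big).
\]
By~\eqref{eq:warp}, $H_j$ depends on $u$ only through $(u_{j-1},u_j)$. Its continuous version is holomorphic in $z$, by Morera's theorem, and satisfies the identity~\eqref{eq:shift}.

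Let $p$ be the convolution of the uniform density on $[-\delta/2,\delta/2]$ with $n$ uniform densities on $[-\delta/(2n),\delta/(2n)]$. This classical cutoff~\cite[Sec.~1.3]{Ho} is supported in $[-\delta,\delta]$. Differentiating one short factor at a time gives
\begin{equation}\label{eq:p}
\|p^{(i)}\|_\infty\le\delta^{-1}(2n/\delta)^i,\qquad 0\le i\le n .
\end{equation}
Let $\nu$ be the law of $N+1$ independent variables with density $p$. For $\phi\in\{0,\pi\}$, define the prior
\[
\Pi_\phi(\mathrm du)\ \propto\ \EE_*\Big[e^{\sum_jH_j(u,0,\phi)}\Big]\,\nu(\mathrm du).
\]
The weight is finite, positive and continuous in $u$. By (G2), the density of $\PP_{\Sigma_{u,\phi}}$ with respect to $\PP_{\Sigma_*}$ is $e^{\sum_jH_j(u,0,\phi)}$ divided by this weight. The weight therefore cancels in the mixture $\overline\PP_\phi=\int\PP_{\Sigma_{u,\phi}}\dd\Pi_\phi(u)$. The density of $\overline\PP_\phi$ is proportional to $\Xi_N(\phi)$, where
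\[
\Xi_k(\phi)=\int\prod_{j=1}^ke^{H_j(u,0,\phi)}\dd\nu(u).
\]

\begin{lemma}\label{le:weak}
Let $\cE$ be the event that $\sup_\Theta|H_j|\le1/100$ for every $j$. If $c_1$ is small enough, then $\overline\PP_\phi(\cE^c)\le NT^{-5}$ for $\phi\in\{0,\pi\}$.
\end{lemma}

\begin{IEEEproof}
It suffices to work under one law $\PP_\Sigma$ with $\Sigma=\Sigma_{u',\phi'}$. Lemma~\ref{le:rows} gives $\|E_j\|_\HS\le C\delta\sqrt L$. The mean of $H_j$ is $\frac12\tr(E_j(\Sigma-\Sigma_*))$. Since $E_j$ is supported where $t$ or $s$ belongs to $I_j$, \eqref{eq:loc} bounds this mean by $C\delta^2L$. As $\delta\sqrt L\le1$, (G2) and (G3) give $\|H_j\|_{L^n}\le Cn\delta\sqrt L$.

Rescale the five real parameters $u_{j-1},u_j,\Re z,\Im z,\phi$ to the unit cube. By Lemma~\ref{le:rows}, the same moment bound holds for the first derivatives of $H_j$ in the rescaled parameters. The embedding $W^{1,6}([0,1]^5)\subset C^0$, H\"older's inequality and Fubini's theorem yield
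\[
\big\|\sup\nolimits_\Theta|H_j|\big\|_{L^n}\le Cn\delta\sqrt L\le C\sqrt{c_1}.
\]
Choose $c_1$ so that the right side is at most $1/(100e)$. Markov's inequality and a union bound give $\PP_\Sigma(\cE^c)\le Ne^{-n}\le NT^{-5}$.
\end{IEEEproof}

\subsection{Cancellation of the sign of the ripple}

\begin{lemma}\label{le:cancel}
On $\cE$, we have $|\ln\Xi_N(0)-\ln\Xi_N(\pi)|\le8NT^{-5}$.
\end{lemma}

\begin{IEEEproof}
Put $f_j=e^{H_j}-1$, so that $|f_j|\le1/50$ on $\Theta$. For $1\le m\le k$, define the weight of a cluster of $m$ consecutive intervals by
\[
w_{k,m}(\phi)=\int\prod_{j=k-m+1}^kf_j(u,0,\phi)\dd\nu(u),\qquad |w_{k,m}|\le50^{-m}.
\]

\textit{One cluster.} Write $u_{k-m+i}=x+v_i$ for $0\le i\le m$, with $v_0=0$. By~\eqref{eq:shift},
\[
w_{k,m}(\phi)=\iint g_v(x,\phi-Kx)\dd x\dd v,\qquad
g_v(y,\psi)=\prod_{i=0}^mp(y+v_i)\prod_{j=k-m+1}^kf_j(v,y,\psi).
\]
The function $g_v(y,\psi)$ is taken to be zero unless $|y+v_i|\le\delta$ for all $i$. This set of $(y,v)$ has volume $(2\delta)^{m+1}$, and on it $|y|\le\delta$ and $|v_i|\le2\delta$. Cauchy's estimate on a disc of radius $\delta$ bounds the $i$th derivative in $y$ of $\prod f_j$ by $50^{-m}(n/\delta)^i$ for $i\le n$. With~\eqref{eq:p} and Leibniz's rule,
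\begin{equation}\label{eq:gder}
|\partial_y^ng_v|\le50^{-m}\delta^{-m-1}\big((2m+3)n/\delta\big)^n .
\end{equation}

The function $G_v(y,\psi)=g_v(y,\psi)-g_v(y,\psi+\pi)$ changes sign when $\pi$ is added to $\psi$. Let $h=\pi/K$. Translating $x$ by $ih$, for any integer $i$, gives
\[
w_{k,m}(0)-w_{k,m}(\pi)=(-1)^i\iint G_v(x+ih,-Kx)\dd x\dd v .
\]
Average these identities over $0\le i\le n$ with weights $2^{-n}\binom ni$. The integrand becomes an $n$th finite difference in the first argument, which equals
\[
\pm2^{-n}\int_{[0,h]^n}\partial_y^nG_v(x+s_1+\dots+s_n,-Kx)\dd s .
\]
Hence, by~\eqref{eq:gder},
\[
|w_{k,m}(0)-w_{k,m}(\pi)|\le4\cdot25^{-m}\Big(\frac{\pi(2m+3)n}{2K\delta}\Big)^n
\le4\cdot25^{-m}\Big(\frac mn\Big)^n\le4\cdot25^{-m}e^{m-n}.
\]
We used $K\delta=8n^2$, $2m+3\le5m$ and $x\le e^{x-1}$. Consequently
\begin{equation}\label{eq:zeta}
\zeta:=\max_k\sum_{m=1}^k2^m|w_{k,m}(0)-w_{k,m}(\pi)|\le2e^{-n}\le2T^{-5}.
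\end{equation}

\textit{Summation of the clusters.} Expand $\prod_{j\le k}(1+f_j)$, and sort the terms by the length $m\ge0$ of the run of consecutive factors $f_j$ ending at $k$. This run involves only $u_{k-m},\dots,u_k$. The factor $f_{k-m}$ is absent, and the earlier factors involve only $u_0,\dots,u_{k-m-1}$. By independence under $\nu$,
\[
\Xi_k=\Xi_{k-1}+\sum_{m=1}^kw_{k,m}\Xi_{k-m-1},\qquad \Xi_0=\Xi_{-1}=1 .
\]
The ratios $r_k=\Xi_k/\Xi_{k-1}$ thus satisfy $r_0=1$ and
\[
r_k=1+\sum_{m=1}^k\frac{w_{k,m}}{r_{k-1}\cdots r_{k-m}} .
\]
By induction, $r_k\ge1/2$. Let $d=\max_k|r_k(0)-r_k(\pi)|$. A product of $m$ reciprocals changes by at most $m2^{m+1}d$ between the two phases. Therefore
\[
d\le\zeta+2d\sum_{m\ge1}m\,25^{-m}\le\zeta+d/2 .
\]
Finally, $|\ln\Xi_N(0)-\ln\Xi_N(\pi)|\le2Nd\le4N\zeta$, and~\eqref{eq:zeta} concludes.
\end{IEEEproof}

By Lemma~\ref{le:cancel}, the laws $\overline\PP_0$ and $\overline\PP_\pi$, conditioned on $\cE$, have a density ratio between $e^{-16NT^{-5}}$ and $e^{16NT^{-5}}$. With Lemma~\ref{le:weak}, this gives $\|\overline\PP_0-\overline\PP_\pi\|_{\mathrm{TV}}\le CT^{-4}$.

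Now restrict the observation to $[0,T]$. By~\eqref{eq:trunc} and (G1), each $\PP_{\Sigma_{u,\phi}}$ is then within $T^{-2}$ of the corresponding law $\PP_{S_\pm,1,\gamma_u}$. Take for $\Pi_+,\Pi_-$ the images of $\Pi_0,\Pi_\pi$ under $u\mapsto\gamma_u$. The distance in the theorem is at most $CT^{-4}+2T^{-2}\le1/T$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

\subsection{Lower bound}
Take $A=1$ and $\eta=K^{-\alpha}$ in~\eqref{eq:ripple}. The function $\cosh(\xi/2)S_*(\xi)\cos(K\ln|\xi|)$ has $H^k$ norm at most $C_kK^k$ for each integer $k\ge0$. By interpolation, $S_\pm\in\cS_\alpha(R_0)$ for a suitable $R_0(\alpha)$.

For large $K$ we have $\|S_+-S_-\|_2\ge c\eta$. Integration by parts gives $|m_p(S_+)-m_p(S_-)|\le C\eta/K$ for $p=0,1$. The normalizing gains and dilations of $S_+$ and $S_-$ therefore differ by $O(\eta/K)$. Since $\|(\xi S_\pm)'\|_2\le C$, it follows that
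\[
\|S_+^\circ-S_-^\circ\|_2\ge c\eta-C\eta/K\ge c\eta/2
\]
for large $K$. Choose $K=C_1\epsilon^{-1/3}(\ln T)^8$. Any estimator defines a test, which selects the nearer of $S_\pm^\circ$. By Theorem~\ref{th:ripple}, its worst-case expected error is at least $cK^{-\alpha}$. This is the second term of~\eqref{eq:lower}.

The first term follows from Assouad's classical argument~\cite[Sec.~2.7]{Ts}, with $a=1$ and $\gamma(t)=t$. Fix $\psi\in C_c^\infty(0,1)$, with $\|\psi\|_2=1$, orthogonal to the polynomials of degree at most two. With $m=\lceil T^{1/(2\alpha+1)}\rceil$, let
\[
S_\sigma(\xi)=S_*(\xi)+c_2m^{-\alpha}\sum_{i=0}^{m-1}\sigma_i\,\psi\big(m(|\xi|-1)-i\big),\qquad\sigma\in\{\pm1\}^m .
\]
For small $c_2$ these spectra belong to $\cS_\alpha(R_0)$. They all have the same $m_0$ and $m_1$. Changing one sign changes the covariance by at most $Cc_2(Tm^{-2\alpha-1})^{1/2}\le1/2$ in Hilbert--Schmidt norm. By (G1), under uniformly random signs any guess of $\sigma_i$ is wrong with probability at least $1/4$.

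Guess $\sigma$ by choosing the $S_\sigma^\circ$ nearest to the estimate. If a fraction $x$ of the signs is wrong, the loss is at least $cm^{-\alpha}\sqrt x\ge cm^{-\alpha}x$. The expected loss is therefore at least $cm^{-\alpha}/4$. This proves~\eqref{eq:lower}.

\subsection{Upper bound}
We use the notation of Section~\ref{ss:est}. If $M$ is bounded, the claim follows from $\|S^\circ\|_2\le C$. Otherwise, by shortening the recording and enlarging $\cG_\epsilon$, we may assume that
\[
T=M^{2\alpha+1},\qquad \epsilon=M^{-3}.
\]
The symbols $\lesssim$ and $\tilde O$ hide factors $C(\ln M)^C$. We must show that the expected error is $\tilde O(M^{-\alpha})$.

\medskip
\textit{Reduction to independent segments.} By~\eqref{eq:decay},
\[
\|\Gamma\one_{|t-s|>\Delta}\|_\HS^2\le CT\Delta^{-2\alpha}=CM^{1-\alpha}(\ln M)^{-2\alpha}\le1/16 .
\]
Thus $\Id+\Gamma\one_{|t-s|\le\Delta}$ is a covariance, bounded between $\frac34\Id$ and $C\Id$. By (G1) and the Cauchy--Schwarz inequality, it suffices to prove $\EE\|\tilde S-S^\circ\|_2^2\lesssim M^{-2\alpha}$ under this covariance. We work under it from now on. The statistics $Z_j$ use the intervals $[(3j-2)\Delta,3j\Delta]$, which are separated by gaps of length $\Delta$. They are therefore independent.

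\medskip
\textit{Mean and variance.} Let $\bar S_j$ be the average of $S_t$ over $I_j$. We claim that there are deterministic even functions $r_j$ with
\begin{equation}\label{eq:Z}
\EE Z_j(f)=\langle f,\bar S_j+r_j\rangle,\qquad \|r_j\|_2\lesssim M^{-\alpha},\qquad
\operatorname{Var}Z_j(f)\le C\|f\|_2^2/\Delta .
\end{equation}
The variance bound is (G2). For the mean, (G2) gives
\[
\EE Z_j(f)=\frac2\Delta\int_{I_j}\int_0^\Delta\check f(\tau)\Gamma(t,t-\tau)\dd\tau\dd t .
\]
We must therefore compare $\Gamma(t,t-\tau)\one_{\tau\le\Delta}$ with $\check S_t(\tau)=a(t)^2\gamma'(t)\check S(\gamma'(t)\tau)$ in $L^2(0,\infty)$.

By~\eqref{eq:decay}, the lags beyond $\Delta$ contribute at most $C\Delta^{-\alpha}$. Replacing $(a\sqrt{\gamma'})(t-\tau)$ by its value at $t$ costs at most $C\epsilon\|\tau\check S\|_2\le C\epsilon$. To treat the argument of $\check S$, put
\[
\tau_x=(1-x)\gamma'(t)\tau+x\big(\gamma(t)-\gamma(t-\tau)\big),\qquad 0\le x\le1 .
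\]
Then $|\tau_1-\tau_0|\le\epsilon\tau^2$, and $\tau\mapsto\tau_x$ vanishes at zero and has derivative in $[1/2,2]$. Minkowski's inequality and a change of variable give
\[
\|\check S(\tau_1)-\check S(\tau_0)\|_{L^2(0,\Delta)}\le C\epsilon\|\tau^2\check S'(\tau)\|_{L^2(0,2\Delta)}\le C\epsilon(1+\Delta^{2-\alpha}).
\]
Since $\epsilon\Delta^2=(\ln M)^2$, the total is $\tilde O(\Delta^{-\alpha}+M^{-3})$. As $\alpha\le3$, this proves~\eqref{eq:Z}.

The spectral tails beyond $\Omega$ are smaller than any power of $1/M$. Thus~\eqref{eq:local} and~\eqref{eq:Z} give, for $p\le2$,
\begin{equation}\label{eq:Zp}
\EE Z_{j,p}=\frac{m_p(S^\circ)}\Delta\int_{I_j}w\lambda^{2p}\dd t+\tilde O(M^{-\alpha}),\qquad
\operatorname{Var}Z_{j,p}\lesssim\frac1\Delta .
\end{equation}

\medskip
\textit{Step (a).} The functions $w$ and $\lambda$ vary by at most $C\epsilon n\Delta\lesssim1/M$ from $I_{j-n}$ to $I_j$. The average of $n$ statistics $Z_{i,p}$ has standard deviation $\tilde O((n\Delta)^{-1/2})=\tilde O(1/M)$. Apply (G3) with an exponent of order $\ln M$, and take a union bound over $j$. We obtain a deterministic $\delta\lesssim1/M$ and an event $\cE$ of probability at least $1-M^{-10}$ on which
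\begin{equation}\label{eq:pilot}
|\ln(\lambda(t)/\tilde\lambda_j)|\le\delta\qquad\text{for all }j>n,\ t\in I_j .
\end{equation}

\medskip
\textit{Step (b).} Define
\[
U=\frac1{N-n}\sum_{j>n}V_{-\ln\tilde\lambda_j}\bar S_j=\int V_xS^\circ\dd\mu(x).
\]
Here $\mu$ is the image of the measure $w(t)\dd t/((N-n)\Delta)$ on $\bigcup_{j>n}I_j$ under $t\mapsto\ln(\lambda(t)/\tilde\lambda_j)$. Its mass lies in $[1/C_0,C_0]$. Its support is always contained in a fixed compact set, and is contained in $[-\delta,\delta]$ on $\cE$.

Let $\mathcal P_M$ be the orthogonal projection that keeps the lags $|\tau|\le M$. For even $F$,
\[
\langle g_\nu(\cdot/\tilde\lambda_j),F\rangle=(\mathcal P_MV_{-\ln\tilde\lambda_j}F)(\nu).
\]
The estimate $\tilde\lambda_j$ depends only on earlier segments. Hence, for $|\nu|\le\Omega$, \eqref{eq:Z} gives
\[
\tilde U(\nu)=\mathcal P_M(U+\bar r)(\nu)+D(\nu),\qquad\|\bar r\|_2\lesssim M^{-\alpha},
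\]
where $D(\nu)$ is an average of $N-n$ martingale differences. Each has variance at most $CM/\Delta$, because $\|g_\nu\|_2^2\le2M$. Therefore
\[
\EE\int_{|\nu|\le\Omega}D(\nu)^2\dd\nu\lesssim M/T=M^{-2\alpha}.
\]
Also $\|U-\mathcal P_MU\|_2\le CM^{-\alpha}$ by~\eqref{eq:decay}, and the tail of $U$ beyond $\Omega$ is negligible. We conclude that
\begin{equation}\label{eq:U}
\EE\|\tilde U-U\|_2^2\lesssim M^{-2\alpha}.
\end{equation}

\medskip
\textit{Step (c).} Divide the numerator and the denominator of~\eqref{eq:kappa} by the number of pairs, and call the results $F_1$ and $F_2$. Let $\langle\cdot\rangle$ denote the average over $j$, $t\in I_{2j-1}$ and $s\in I_{2j}$. By independence and~\eqref{eq:Zp},
\begin{align*}
\EE F_1&=\kappa\big\langle w(t)w(s)\big(\lambda(t)^4+\lambda(s)^4\big)\big\rangle+\tilde O(M^{-\alpha}),\\
\EE F_2&=2\big\langle w(t)w(s)\lambda(t)^2\lambda(s)^2\big\rangle+\tilde O(M^{-\alpha}).
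\end{align*}
In particular $\EE F_2\ge c$. Since $(\lambda(t)^2-\lambda(s)^2)^2\le C(\epsilon\Delta)^2\lesssim M^{-3}$, we also have $|\EE F_1-\kappa\EE F_2|\lesssim M^{-\alpha}$.

Each $F_i$ is an average of independent terms of variance $\tilde O(1/\Delta)$, so its variance is $\tilde O(1/T)$. By (G3) with $d=4$, both are within $\tilde O(T^{-1/2})$ of their means with probability at least $1-M^{-10}$. Since $\tilde\kappa$ is bounded,
\begin{equation}\label{eq:k}
\EE|\tilde\kappa-\kappa|^2\lesssim M^{-2\alpha}.
\end{equation}

\medskip
\textit{Step (d).} We have $\Mel U=\varphi\,\Mel S^\circ$ and $m_p(U)=\varphi(2p)m_p(S^\circ)$. Put
\[
e=\|\tilde U-U\|_2+\sum_{p=0}^2|y_p-\varphi(2p)| .
\]
Since $\tilde U$ is supported in $[-\Omega,\Omega]$, \eqref{eq:U} and~\eqref{eq:k} give $\EE e^2\lesssim M^{-2\alpha}$.

Work on $\cE$, and let $P_0$ be the Taylor polynomial of $\varphi$ of degree $q$ at zero. For $|\Re z|\le4$,
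\[
|\varphi(z)-P_0(z)|\le C(\delta|z|)^{q+1}.
\]
The polynomial $P-P_0$ is thus $O(e+\delta^{q+1})$ at the $q+1$ interpolation nodes, and so are its coefficients. On the line $\Re z=-1/2$, where $|z|\ge1/2$, it follows that
\[
|P(z)-\varphi(z)|\le C(\delta|z|)^{q+1}+Ce|z|^q .
\]
If $\delta|z|\le1/4$, then $|\varphi(z)|\ge1/(2C_0)$. Both cases in the definition of $\iota$ then give $|\iota(P)\varphi-1|\le4C_0|P-\varphi|$. If $\delta|z|>1/4$, we use $|\iota(P)\varphi-1|\le C$. Since $q\le\alpha\le q+1$, we obtain on the whole line
\[
|\iota(P(z))\varphi(z)-1|\le C(\delta^\alpha+e)|z|^\alpha .
\]
Now
\[
\Mel(\tilde S-S^\circ)=\iota(P)\,\Mel(\tilde U-U)+\big(\iota(P)\varphi-1\big)\Mel S^\circ .
\]
By~\eqref{eq:mellin}, $\|\tilde S-S^\circ\|_2\le C(\delta^\alpha+e)$ on $\cE$. Outside $\cE$, the error is at most $C(1+e)$, because $\iota$ is bounded. Hence $\EE\|\tilde S-S^\circ\|_2^2\lesssim M^{-2\alpha}$, which proves~\eqref{eq:upper}. \hfill$\blacksquare$

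\section{Proof of Proposition~\ref{pr:plugin}}\label{ap:plugin}
Let $x(t)=\ln(\gamma'(t)/\tilde\lambda(t))$. By~\eqref{eq:plugin},
\[
U_{\mathrm{al}}^\circ=\int_0^TV_{x(t)-b}S^\circ\;\varpi(t)\dd t .
\]
Here $\varpi\ge c/T$ is a probability density, and $b$ is the bounded number for which $y(t)=e^{2(x(t)-b)}$ has mean one under $\varpi$. For a constant $\Omega_0$, put
\[
h(y)=\big\langle\xi^4\one_{|\xi|\le\Omega_0},V_{(\ln y)/2}S^\circ\big\rangle
=y^2\int_{|\xi|\le\Omega_0/\sqrt y}\xi^4S^\circ(\xi)\dd\xi .
\]
As $\Omega_0\to\infty$, $h''\to2\kappa\ge2$ uniformly on the compact range of possible values of $y$. Fix $\Omega_0$ so that $h''\ge1$ there. The Cauchy--Schwarz inequality and Taylor's formula give
\begin{equation}\label{eq:var}
C\|U_{\mathrm{al}}^\circ-S^\circ\|_2\ge\int h(y(t))\varpi(t)\dd t-h(1)\ge\frac12\int(y-1)^2\varpi\dd t\ge\frac cT\int_0^T(x(t)-b)^2\dd t .
\end{equation}

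Let $L=\epsilon^{-2/3}$ and $\delta=c_3\epsilon^{1/3}$. With $\psi$ as in Appendix~\ref{ap:rate} and independent uniform signs $\sigma_j$, take
\[
\ln\gamma'(t)=\delta\sum_{j=0}^{\lfloor T/L\rfloor-1}\sigma_j\,\psi(t/L-j).
\]
These warpings are admissible for small $c_3$. The function $\check S_*$ is in the Schwartz class. Reversing $\sigma_j$ therefore changes $\Gamma(t,s)$ by at most $C\delta(1+|t-s|)^{-2}$, and only when the interval between $s$ and $t$ meets $[jL,(j+1)L]$. The change has Hilbert--Schmidt norm at most $C\delta\sqrt L=Cc_3\le1/2$.

By (G1), the sign of $\int\psi(t/L-j)\ln\tilde\lambda(t)\dd t$ differs from $\sigma_j$ with probability at least $1/4$. On that event, since $\int\psi=0$, we have for every real $b$
\[
\Big|\int(x(t)-b)\psi(t/L-j)\dd t\Big|\ge\delta L,\qquad\text{hence}\qquad
\int_{jL}^{(j+1)L}(x(t)-b)^2\dd t\ge\delta^2L .
\]
Summing over $j$ and averaging over the signs and the data gives
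\[
\EE\inf_b\frac1T\int_0^T(x-b)^2\dd t\ge\delta^2/8 .
\]
With~\eqref{eq:var}, this proves the first bound. The event for $j=0$ alone gives $\EE\inf_b\|x-b\|_\infty\ge\delta/4$, which is the second. \hfill$\blacksquare$

\end{document}
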